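\documentclass[onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{remark}
\newtheorem{rem}{\bf Remark}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\Xh}{\hat{\mathbf{X}}}
\newcommand{\Xt}{\tilde{\mathbf{X}}}
\newcommand{\Lb}{\mathbf{L}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\F}{\mathbf{F}}
\newcommand{\Fb}{\bar{\mathbf{F}}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\Pb}{\boldsymbol{\Pi}}
\newcommand{\Dl}{\boldsymbol{\Delta}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\nn}[1]{\|#1\|_N}

\begin{document}
\title{Size-Free Hovering Bounds and a Log-Log Horizon for Stochastic Multidimensional Scaling}
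\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Stochastic SMACOF embeds $N$ objects while reading only a few dissimilarities per object at each iteration. Its analysis by Rajawat and Kumar rests on a hovering theorem: as the step size $\mu$ tends to zero, the iterates follow an averaged algorithm for $1/\mu$ iterations. That theorem has no rate, and its constant blows up exponentially as $N$ grows or a smoothing parameter vanishes. This paper shows that, from a random initialization in dimension at least two, the root-mean-square deviation has the optimal order $\sqrt\mu$, uniformly in $N$ and without any smoothing. For large networks in any dimension, and with general weights, hovering persists for $(1-o(1))\mu^{-1}\log\log(1/\mu)$ iterations. A one-dimensional example breaks down within $(2+o(1))\mu^{-1}\log\log(1/\mu)$ iterations, so this horizon is optimal up to a factor of two.
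\end{abstract}

\section{Introduction}
Multidimensional scaling (MDS) places $N$ objects in $\mathbb R^P$ so that their distances match given dissimilarities. The fit is measured by the stress, which is usually minimized by the SMACOF algorithm at a cost of order $N^2$ per iteration \cite{bg}. Stochastic methods work instead on random pairs or small clusters \cite{spe,zpg,rk}. Recent experiments indicate that the number of updates they need per object hardly grows with $N$ \cite{hkm}.

The available theory does not explain this observation. For stochastic SMACOF, Rajawat and Kumar \cite[Prop.~1]{rk} bound the distance to an averaged algorithm, over $1/\mu$ iterations, by a quantity $f(\mu)e^{C_3+1}$. Here $f(\mu)\to0$ at an unspecified rate. Their estimates give $C_3$ of order $N^{7/2}/(\epsilon_w\sqrt{\epsilon_x})$, where $\epsilon_w$ is the smallest non-zero weight and $\epsilon_x$ smooths the update at coincident points. The step sizes for which the bound is informative therefore shrink exponentially with $N$. Moreover, $\epsilon_x$ must be positive in this theorem, whereas it is neglected when the averaged algorithm is related to the stress.

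Later work treats size and non-smoothness in other settings. Constant-step stochastic approximation has been extended to non-smooth objectives, with qualitative conclusions in a fixed dimension \cite{bhs}. The random batch method of Jin, Li and Liu \cite{jll}, a close relative of stochastic SMACOF, has error $O(\sqrt\mu)$ uniformly in $N$ for Lipschitz interactions. Recent estimates for mollified or singular interactions concern particles driven by Brownian motion \cite{coul,bs}, which is absent here. Without diffusion, mean-field limits are known for Lipschitz kernels with arbitrary pairwise coefficients \cite{jps}, and for singular kernels acting between identical particles \cite{hauray,hs}. The stress combines a discontinuous kernel with arbitrary coefficients. In addition, comparison with a mean-field limit leaves an error that does not vanish with $\mu$ at fixed $N$.

This paper makes three contributions (Sec.~\ref{main}). First, for $P\ge2$ and a random initialization, the deviation is shown to be $O(\sqrt\mu)$ with a constant independent of $N$, $\epsilon_w$ and $\epsilon_x\ge0$. Second, an explicit bound is given for all $P$ and general weights, which extends the horizon for large networks to order $\mu^{-1}\log\log(1/\mu)$. Third, this horizon is shown to be optimal up to a factor of two. The example used for this has $P=1$; the optimal horizon for $P\ge2$ is not determined here. Consequences for localization and visualization appear in Sec.~\ref{imp}.

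Regarding notation, $\x_m$ is the $m$-th row of $\X\in\mathbb R^{N\times P}$, and $|\cdot|$ is the Euclidean norm. We write $\langle\X,\Y\rangle_N=\frac1N\sum_m\x_m\cdot\y_m$, $\nn{\X}^2=\langle\X,\X\rangle_N$, $\|\X\|_\infty=\max_m|\x_m|$, and $u_+=\max(u,0)$. The pseudo-inverse is denoted by $\dagger$.

\section{Background and Problem Statement}
\subsection{Stress and SMACOF}
Given symmetric weights $w_{mn}\ge0$ and dissimilarities $\delta_{mn}\ge0$ on $N\ge2$ nodes, the stress is
\[
\sigma(\X)=\sum_{m<n}w_{mn}(\delta_{mn}-|\x_m-\x_n|)^2 .
\]
Let $\Lb$ be the graph Laplacian of the weights. For $\epsilon_x\ge0$, put $\phi(\z)=\z/\sqrt{|\z|^2+\epsilon_x}$, with $\phi(\mathbf 0)=\mathbf 0$. Let $\B^\epsilon(\X)\X$ be the matrix with rows $\sum_nw_{mn}\delta_{mn}\phi(\x_m-\x_n)$. SMACOF iterates $\X\mapsto\Lb^\dagger\B^\epsilon(\X)\X$ with $\epsilon_x=0$.

The map $\phi$ is odd and bounded by one. As a subgradient of a convex function it is \emph{monotone}, meaning that $(\z-\z')\cdot(\phi(\z)-\phi(\z'))\ge0$. It also satisfies
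\begin{equation}\label{lip}
|\phi(\z')-\phi(\z)|\le\frac{2|\z'-\z|}{\sqrt{|\z|^2+\epsilon_x}},
\end{equation}
which is the inequality $|\mathbf a/|\mathbf a|-\mathbf b/|\mathbf b||\le2|\mathbf a-\mathbf b|/|\mathbf a|$ for $\mathbf a=(\z,\sqrt{\epsilon_x})$ and $\mathbf b=(\z',\sqrt{\epsilon_x})$. The denominator involves only one of the two points.

\subsection{Stochastic MDS}
In the model of \cite{rk}, random weights $w_{mn}(t)$ and dissimilarities $\delta_{mn}(t)$ arrive at each time $t$ and define $\Lb_t$ and $\B_t^\epsilon$. The connected components of the graph of non-zero weights are called clusters. The problem is to determine how closely, and for how long, an algorithm that sees only these clusters follows its averaged version.

\section{Hovering of Stochastic SMACOF}\label{main}
\subsection{Algorithm outline}
Let $\Pb_t=\Lb_t^\dagger\Lb_t$ be the orthogonal projection that subtracts cluster means. Define
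\[
\F_t(\X)=-\Pb_t\X+\Lb_t^\dagger\B_t^\epsilon(\X)\X,\qquad \Fb(\X)=\E\F_t(\X),\qquad\bar\Pb=\E\Pb_t .
\]
Stochastic SMACOF \cite[eq.~(13)]{rk} and the averaged algorithm are
\begin{equation}\label{alg}
\Xh_{t+1}=\Xh_t+\mu\F_t(\Xh_t),\qquad\Xt_{t+1}=\Xt_t+\mu\Fb(\Xt_t),\qquad\Xh_0=\Xt_0=\X_0 .
\end{equation}
Both commute with translations. For a centered $\X_0$, and in the setting of \cite{rk}, the second recursion is eq.~(16) there.

Put $i^m_{ab}(t)=w_{ab}(t)([\Lb_t^\dagger]_{ma}-[\Lb_t^\dagger]_{mb})$. This is the electrical current from $a$ to $b$ when a unit current enters at $m$ and leaves uniformly through its cluster. With $c^m_{ab}=\E[i^m_{ab}(t)\delta_{ab}(t)]$, the $m$-th row of $\Fb$ is
\begin{equation}\label{row}
\Fb_m(\X)=-[\bar\Pb\X]_m+\sum_{a<b}c^m_{ab}\,\phi(\x_a-\x_b).
\end{equation}
The same formula without expectations gives $\F_t$.

\subsection{Non-asymptotic Performance}
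\subsubsection{Assumptions}
Each result below uses some of the following conditions.
\begin{enumerate}
\item[(\textbf{B1})] The data $(\{w_{mn}(t)\},\{\delta_{mn}(t)\})$ are i.i.d.\ over $t$ and independent of $\X_0$, and $0\le\delta_{mn}(t)\le1$.
\item[(\textbf{B2})] $\|\X_0\|_\infty\le R$, where $R\ge1$.
\item[(\textbf{B3})] The rows of $\X_0$ are independent, with densities bounded by $r^{-P}$.
\item[(\textbf{B4})] The weights are independent of the dissimilarities, and their joint law is invariant under relabeling of the nodes.
\end{enumerate}
The bound on $\delta_{mn}(t)$ fixes the unit of length. Condition (B3) holds when any given configuration is perturbed by independent uniform noise in a cube of side $r$. Condition (B4) is the symmetry for which (A5) is used in \cite{rk}. Neither a lower bound on the weights nor the connectivity condition (A4) of \cite{rk} is needed.

The sampling scheme enters through two numbers. Give each triple $(m,a,b)$ with $a<b$ the mass $|c^m_{ab}|$, and say that it contains the nodes of the set $\{m,a,b\}$. Let $\Gamma_j$ be the total mass of the triples containing $j$, and $\Gamma_{jn}$ that of the triples containing both $j$ and $n$. Fix $\kappa,d\ge1$ such that, for all $m\ne n$,
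\begin{equation}\label{kd}
\sum_{a<b}|i^m_{ab}(t)|\le\kappa\ \text{ a.s.},\qquad\Gamma_m\le\kappa,\qquad\Gamma_{mn}\le\frac\kappa d,\qquad|\bar\Pi_{mn}|\le\frac1d .
\end{equation}
Such numbers always exist by the next lemma, which is proved in Appendix~\ref{appA}.

\begin{lem}\label{cur}
Assume (B1), and let every cluster have at most $p$ nodes.
\begin{enumerate}
\item[(i)] $c^m_{mb}\ge0$ for all $m\neq b$.
\item[(ii)] Condition \eqref{kd} holds with $\kappa=p^2$ and $1/d=\max_{m\ne n}\PP(m,n\text{ share a cluster})$.
\item[(iii)] Under (B4), there is $\upsilon\in[0,1]$ such that, with $\bar\delta_{mn}=\E\delta_{mn}(t)$,
\begin{equation}\label{sym}
\Fb_m(\X)=\frac\upsilon N\sum_{n\ne m}\big(\bar\delta_{mn}\phi(\x_m-\x_n)-(\x_m-\x_n)\big).
\end{equation}
One may then take $d=N$ and $\kappa=\max(2,p/2)$, or $\kappa=2$ if all clusters are unit-weight cliques.
\end{enumerate}
\end{lem}
Formula \eqref{sym} is Lemma 3 of \cite{rk}. It identifies the averaged algorithm as batch SMACOF relaxed by the factor $\mu\upsilon$.

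\subsubsection{Hovering Theorem}
Let $0<\mu\le1/2$ and $\mu T\le S$, and define
\[
e_T=\max_{t\le T}\nn{\Xh_t-\Xt_t},\qquad D=2(R+\kappa S+\kappa),\qquad\rho_t=r(1-\mu)^t .
\]

\begin{prop}\label{hov}
Assume (B1)--(B2), and let $\alpha\in(0,1)$. Each of the following holds with probability at least $1-\alpha$.
\begin{enumerate}
\item[(a)] If $\epsilon_x>0$, then $e_T\le De^{S(1+3\kappa/\sqrt{\epsilon_x})}\sqrt{8S\mu\log(2/\alpha)}$.
\item[(b)] Under (B3), for any $\epsilon_x\ge0$ and $P\ge1$,
\[
e_T\le9D\exp\Big(S+\frac{32\kappa}{\rho_T}\Big)\sqrt{\frac S\alpha\Big(\mu+\frac1d\Big)} .
\]
\item[(c)] Under (B3)--(B4), for any $\epsilon_x\ge0$, $P\ge2$ and $N\ge2$,
\[
e_T\le C\sqrt\mu\qquad\text{and}\qquad\max_{t\le T}\|\Xh_t-\Xt_t\|_\infty\le C\sqrt{\mu\log N},
\]
where $C$ depends only on $\alpha,S,P,R,r,\kappa$.
\end{enumerate}
\end{prop}

Part (a) is a Lipschitz estimate of the kind known from \cite{jll}, and is included for direct comparison with \cite{rk}. With $\mu=1/T$ and $\alpha=T^{-2}$, the Borel--Cantelli lemma turns it into the almost sure rate $e_T=O(\sqrt{\log T/T})$.

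Parts (b) and (c) are the main results. They use the fact that the discontinuous part of the update is repulsive, so that it cannot concentrate the law of a node. In a fixed dimension, this non-concentration property is central to the theory of expansive flows \cite{ls}. The work here lies in using it node by node, so that nothing is lost as $N$ grows. The proof relies on two lemmas, which are established in the appendices.

\begin{IEEEproof}[Proof of Proposition \ref{hov}]
The matrices $\mathbf I-\mu\Pb_t$ and $\mathbf I-\mu\bar\Pb$ are stochastic. By \eqref{kd}, all rows of $\Xh_t$ and $\Xt_t$ therefore have norm at most $R+\kappa S$. All rows of $\F_t$ and $\Fb$ at such configurations have norm at most $D$. The error $\Dl_t=\Xh_t-\Xt_t$ satisfies
\[
\Dl_t=\M_t+\mu\sum_{\tau<t}\big(\Fb(\Xh_\tau)-\Fb(\Xt_\tau)\big),\qquad\M_t=\mu\sum_{\tau<t}\big(\F_\tau(\Xh_\tau)-\Fb(\Xh_\tau)\big).
\]
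A Hilbert-space martingale that starts at zero and has increments of norm at most $b$ obeys $\PP(\max_{t\le T}\|\M_t\|\ge u)\le2e^{-u^2/(2Tb^2)}$ \cite[Thm.~3.5]{pin}. Taking $b=2\mu D$ gives, with probability at least $1-\alpha$,
\begin{equation}\label{mart}
\max_{t\le T}\nn{\M_t}\le D\sqrt{8S\mu\log(2/\alpha)} .
\end{equation}
A union bound over the rows gives the same estimate for $\|\cdot\|_\infty$, with $\log(2N/\alpha)$. If $\|\Fb(\Xh_t)-\Fb(\Xt_t)\|\le\ell_t\|\Dl_t\|$ in either norm, the discrete Gronwall inequality yields
\begin{equation}\label{gron}
\max_{t\le T}\|\Dl_t\|\le\exp\Big(\mu\sum_{t<T}\ell_t\Big)\max_{t\le T}\|\M_t\| .
\end{equation}

\emph{Part (a).} The matrix with entries $H_{mj}=\sum_b|c^m_{jb}|$ has row sums at most $2\kappa$ and column sums at most $\kappa$. Its spectral norm is thus at most $\sqrt2\kappa$. By \eqref{lip} and \eqref{row}, we may take $\ell_t=1+3\kappa/\sqrt{\epsilon_x}$ in \eqref{gron}.

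\emph{Part (b).} Both algorithms are compared with a process having independent rows, as in mean-field theory \cite{szn,jps}. Let $\Y_0=\X_0$ and $\Y_{t+1}=\Y_t+\mu\G_t$, where the $m$-th row of $\G_t$ is $\E[\Fb_m(\Y_t)\mid\y_m(t)]$. By induction, $\y_m(t)$ is a deterministic function of $\x_m(0)$.

\begin{lem}\label{one}
Under (B1)--(B3), there are random variables $Z_t\ge0$, determined by $\X_0$ and with $\E Z_t\le9D^2/d$, such that for all $t<T$ and all $\X$,
\[
2\langle\X-\Y_t,\Fb(\X)-\G_t\rangle_N\le(2+64\kappa/\rho_t)\nn{\X-\Y_t}^2+Z_t .
\]
\end{lem}

Put $A_t=\prod_{\tau<t}(1+\mu(2+64\kappa/\rho_\tau))$. Since $\mu\sum_{t<T}1/\rho_t\le1/\rho_T$, we have $A_T\le\exp(2S+64\kappa/\rho_T)$. The rows of $\Y_t$ are also bounded by $R+\kappa S$, so the increments of $\Xh_t-\Y_t$ have norm at most $2\mu D$. Expanding the square and applying Lemma~\ref{one} shows that
\[
\frac{\nn{\Xh_t-\Y_t}^2}{A_t}+\mu\sum_{\tau=t}^{T-1}(Z_\tau+4\mu D^2),\qquad0\le t\le T,
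\]
is a non-negative supermartingale for the filtration generated by $\X_0$ and the past data. Its initial mean is at most $9SD^2(\mu+1/d)$. By the maximal inequality, with probability at least $1-\alpha/2$,
\[
\max_{t\le T}\nn{\Xh_t-\Y_t}^2\le18A_TSD^2(\mu+1/d)/\alpha .
\]
The same argument applies to $\Xt_t$, and the triangle inequality gives (b).

\emph{Part (c).} To avoid the term $1/d$, we control the averaged trajectory itself. Define
\[
a_{mn}(t)=\frac1{N|\tilde\x_m(t)-\tilde\x_n(t)|},\qquad\lambda(t)=\max_m\sum_{n\ne m}a_{mn}(t).
\]

\begin{lem}\label{sing}
Under (B1)--(B4) with $P\ge2$, there is $K$, depending only on $\alpha,S,P,R,r$, such that $\PP\big(\mu\sum_{t<T}\lambda(t)^{3/2}>K\big)\le\alpha$.
\end{lem}

By \eqref{lip} and \eqref{sym}, and because $(a_{mn})$ is symmetric, \eqref{gron} holds in both norms with $\ell_t=2+4\lambda(t)$. Outside the event in Lemma~\ref{sing}, H\"older's inequality gives $\mu\sum_t\lambda(t)\le K^{2/3}S^{1/3}$. Applying the lemma and the two martingale bounds with $\alpha/3$ proves (c).
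\end{IEEEproof}

\subsubsection{Optimality of the Rate and the Horizon}
The order $\sqrt\mu$ cannot be improved. Take $N=2$, a unit weight, $\epsilon_x=0$, and a non-constant $\delta_{12}(t)$. The distances between the two nodes in the two algorithms then differ by
\[
\mu\sum_{t<T}(1-\mu)^{T-1-t}(\delta_{12}(t)-\bar\delta_{12}).
\]
For $T=\lfloor1/\mu\rfloor$, this is asymptotically normal with variance of order $\mu$.

Next, write $\ell=\log(1/\mu)$, and consider the instances satisfying (B1)--(B3) with
\begin{equation}\label{class}
r=1,\qquad\kappa=O(1),\qquad R\le\ell^3,\qquad d\ge1/\mu .
\end{equation}
If $\mu T\le(1-\gamma)\log\ell$ for a fixed $\gamma>0$, then $1/\rho_T\le e^{(1+\mu)\mu T}=o(\ell)$. Proposition~\ref{hov}(b) then gives $e_T\le\mu^{1/2-o(1)}$ with probability at least $1-1/\ell$, uniformly over \eqref{class}. The iterated logarithm arises because the bound is doubly exponential in $\mu T$. The next result shows that such growth does occur.

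\begin{prop}\label{low}
There are absolute constants $c,C,\mu_0>0$ with the following property. For $\mu\le\mu_0$ and $r\in[\ell^{-2},1]$, there is an instance satisfying (B1)--(B4) with $P=1$, $\epsilon_x=0$, $\kappa=2$, $d=N\ge1/\mu$ and $R\le Cr\ell^2$, and there is a time $T$, such that
\[
\mu T\le\log(r\ell^2)+C\qquad\text{and}\qquad\PP\big(\nn{\Xh_T-\Xt_T}\ge c\big)\ge c .
\]
\end{prop}

The proof is given in Appendix~\ref{appD}. It arranges order $\ell$ groups of nodes so that each overtakes the next. Every crossing slows down the following one and doubles any error in its timing. A fluctuation of size $\sqrt\mu$ in the first crossing thereby decides whether two large groups cross at the end.

With $r=1$, the two propositions show that the longest horizon of uniform hovering over the class \eqref{class} lies between
\[
(1-o(1))\frac{\log\log(1/\mu)}\mu\qquad\text{and}\qquad(2+o(1))\frac{\log\log(1/\mu)}\mu .
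\]

\begin{rem}
With $r=\ell^{-2}$, both $R$ and $\mu T$ are bounded. Conditioning on $\X_0$ then gives a bounded deterministic initialization from which hovering fails within $O(1/\mu)$ iterations. Hence (B3) cannot be dropped from part (b).
\end{rem}

\section{Implementation Aspects}\label{imp}
\subsection{Network localization}
When clusters are formed among radio neighbors, or Sammon weights $1/\delta_{mn}(t)$ are used, (B4) fails. These cases are noted in \cite{rk} as lying outside the analysis there. By Lemma~\ref{cur}(ii), parts (a) and (b) cover them with $\kappa=p^2$, however unequal the weights are. Part (b) is informative when no pair of nodes shares a cluster too often. Without (B4), no claim is made that the averaged algorithm decreases the mean stress.

\subsection{Complexity of large network visualization}
Suppose that each iteration uses a uniformly random partition into clusters of a fixed size, so that it costs $O(N)$ operations. Fix $S,R,r,\alpha$ and $P\ge2$. By part (c), a step size of order $\varepsilon^2$ reproduces the relaxed batch SMACOF trajectory for $\mu t\le S$, with root-mean-square error $\varepsilon$. The total cost is $O(N/\varepsilon^2)$. Accuracy $\varepsilon$ at every node costs $O(N\log N/\varepsilon^2)$. For unit weights, $\sqrt{\sigma(\X)}/N$ is $1$-Lipschitz in $\nn{\cdot}$, so the normalized stress is tracked to the same accuracy.

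\section{Conclusion}
From a random initialization in dimension at least two, stochastic SMACOF follows its averaged version within $O(\sqrt\mu)$, regardless of the network size and without smoothing. For large networks, the worst-case duration of hovering has order $\mu^{-1}\log\log(1/\mu)$. The exact leading constant remains open, as does the possibility of a longer horizon when $P\ge2$ or when $R/r$ stays bounded.

\appendices
\section{Proof of Lemma \ref{cur}}\label{appA}
Let the cluster of $m$ have $q$ nodes. If $q=1$, all the currents $i^m_{ab}$ vanish, so let $q\ge2$. The potential $u_a=[\Lb_t^\dagger]_{ma}$ is supported on the cluster. For $a$ in the cluster,
\[
\sum_bi^m_{ab}=\sum_bw_{ab}(u_a-u_b)=1_{\{a=m\}}-1/q .
\]
This sum is non-negative at a node that maximizes $u$ over the cluster, so that node is $m$. Hence $i^m_{mb}\ge0$, which proves (i).

Order the cluster by decreasing potential. The currents from the first $j$ nodes to the others are non-negative and sum to $1-j/q$. Every edge crosses at least one of these cuts, so
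\[
\sum_{a<b}|i^m_{ab}|\le\sum_{j=1}^{q-1}(1-j/q)=(q-1)/2 .
\]
A triple carries current only if its nodes share a cluster, and the triples of one cluster carry at most $p(p-1)/2$ in total. Also, $[\Pb_t]_{mn}$ is bounded by one and vanishes unless $m$ and $n$ share a cluster. Taking expectations proves (ii).

Under (B4), put $\upsilon=\frac N{N-1}\E[1-1/q]$. For $a,b\ne m$, exchanging $a$ and $b$ gives $\E i^m_{ab}=\E i^m_{ba}=0$. Symmetry also gives $\E i^m_{mb}=\upsilon/N$ and $\bar\Pb=\upsilon(\mathbf I-\mathbf{11}^T/N)$. Since the weights are independent of the dissimilarities, \eqref{sym} follows, with $\Gamma_m\le2$ and $\Gamma_{mn}\le2/N$. In a unit-weight clique, each edge at $m$ carries current $1/q$ and the other edges carry none. This proves (iii). \hfill$\blacksquare$

\section{Proof of Lemma \ref{one}}\label{appB}
Call a random vector \emph{$\rho$-spread} if it lies in each Borel set $\mathcal A$ with probability at most $(\operatorname{diam}\mathcal A/\rho)^P$. By (B3), each $\x_m(0)$ is $r$-spread. For a monotone map $\psi$ and $0\le h\le\mu$, taking the inner product with $\y-\y'$ shows that
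\begin{equation}\label{exp}
|(1-h)(\y-\y')+\psi(\y)-\psi(\y')|\ge(1-\mu)|\y-\y'| .
\end{equation}

\emph{Step 1: the reference nodes stay spread.} By \eqref{row} and independence, $\y_m(t+1)$ is the image of $\y_m(t)$ under the deterministic map
\[
\y\mapsto(1-\mu\bar\Pi_{mm})\y+\mu\sum_{b\ne m}c^m_{mb}\,\E\phi(\y-\y_b(t))+\text{const}.
\]
By Lemma~\ref{cur}(i), inequality \eqref{exp} applies to this map. Hence $\y_m(t)$ is $\rho_t$-spread. From now on fix $t$ and write $\rho=\rho_t$.

Let $\omega(\z,u)=\sup_{|\mathbf a|\le u}|\phi(\z+\mathbf a)-\phi(\z)|\in[0,2]$. For a $\rho$-spread $\z$,
\begin{equation}\label{mod}
\E\,\omega(\z,u)\le8u/\rho .
\end{equation}
For $P\ge2$, this follows from \eqref{lip} and
\begin{equation}\label{inv}
\E|\z|^{-1}\le\int_0^\infty\min\{1,4/(\rho v)^2\}\,dv=4/\rho .
\end{equation}
For $P=1$, the density of $z$ is at most $1/\rho$, and $\omega(z,u)\le\phi(z+u)-\phi(z-u)$. The last function has integral $4u$.

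\emph{Step 2: an empirical modulus.} Define the non-decreasing function
\[
W_j(u)=\sum_{(m,a,b)\text{ containing }j}|c^m_{ab}|\,\omega(\y_a-\y_b,u).
\]
Given $\y_j$, every $\y_a-\y_b$ is $\rho$-spread, so the conditional mean of $W_j(u)$ is at most $8\kappa u/\rho$. Changing $\y_n$, for $n\neq j$, changes $W_j(u)$ by at most $2\Gamma_{jn}$. Put $\nu=\kappa/\sqrt d$. Since $\sum_{n\ne j}\Gamma_{jn}\le2\Gamma_j$, we have $\sum_{n\ne j}(2\Gamma_{jn})^2\le8\nu^2$.

McDiarmid's inequality \cite{blm} states that a function of independent variables with bounded differences $b_n$ exceeds its mean by $v$ with probability at most $\exp(-2v^2/\sum b_n^2)$. Put $u_l=l\nu\rho/(8\kappa)$ and $\zeta_j=\sup_{l\ge1}(W_j(u_l)-2l\nu)_+$. Then
\[
\PP(\zeta_j>v)\le\sum_{l\ge1}e^{-(v+l\nu)^2/(4\nu^2)}\le2e^{-v^2/(4\nu^2)},
\]
so $\E\zeta_j^2\le8\nu^2$. Rounding $u$ up to the next $u_l$ gives
\begin{equation}\label{W}
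W_j(u)\le16\kappa u/\rho+2\nu+\zeta_j\qquad\text{for all }u\ge0 .
\end{equation}

\emph{Step 3: the one-sided bound.} Let $\xi_j=|\x_j-\y_j|$. Since $\bar\Pb$ is positive semidefinite,
\[
\langle\X-\Y_t,\Fb(\X)-\Fb(\Y_t)\rangle_N\le\frac1N\sum_m\sum_{a<b}|c^m_{ab}|\,\xi_m\,\omega(\y_a-\y_b,\xi_a+\xi_b)\le\frac1N\sum_j\xi_jW_j(2\xi_j).
\]
The last step assigns each triple to a node $j$ in it with the largest $\xi_j$. By \eqref{W} and $2uv\le u^2+v^2$, the inequality of the lemma holds with
\[
Z_t=\frac1N\sum_j(2\nu+\zeta_j)^2+\nn{\Fb(\Y_t)-\G_t}^2 .
\]
The first term has mean at most $24\nu^2$. For the second, the Efron--Stein inequality \cite{blm} bounds a variance by half the sum of the mean squared changes caused by resampling one variable. Conditionally on $\y_m$, it bounds the mean square of row $m$ by
\[
\frac12\sum_{n\ne m}(2\Gamma_{mn}+D|\bar\Pi_{mn}|)^2\le8\nu^2+D^2/d .
\]
As $\kappa\le D/2$, it follows that $\E Z_t\le9D^2/d$. \hfill$\blacksquare$

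\section{Proof of Lemma \ref{sing}}\label{appC}
Distances above roughly $1/N$ are handled by a leave-out comparison. Smaller distances are handled by applying \eqref{exp} to blocks of one or two nodes. Treating the nearest neighbor separately, by means of the sign of the force, is related to the approach of \cite{hs}.

Put $h=\mu\upsilon$. By \eqref{sym}, up to a translation at each time, $\Xt_t$ solves
\begin{equation}\label{rec}
\x_m(t+1)=(1-h)\x_m(t)+\frac hN\sum_{n\ne m}\bar\delta_{mn}\phi(\z_{mn}(t)),\qquad\z_{mn}=\x_m-\x_n .
\end{equation}
We work with \eqref{rec}. Its solutions satisfy $|\x_m(t)|\le R$, and each node moves at most $2R\mu$ per step. The interaction term is a monotone function of the whole configuration. It is therefore also monotone in any block of rows when the other rows are fixed. Note that $(1-\mu)^T\ge e^{-2S}$.

We use the following \emph{volume bound}. If a map from $\mathcal A\subset\mathbb R^n$ into $\mathcal B\subset\mathbb R^n$ multiplies all distances by at least $c$, then $\operatorname{vol}\mathcal A\le c^{-n}\operatorname{vol}\mathcal B$, because its inverse is Lipschitz.

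Applied with \eqref{exp} in $\mathbb R^{NP}$, the volume bound gives $\PP(|\z_{mn}(t)|\le\varepsilon)\le C_N\varepsilon^2$, where $C_N$ depends only on $N,S,P,R,r$. Hence $\E\lambda(t)^{3/2}$ is bounded in terms of these parameters. Markov's inequality proves the lemma on any bounded range of $N$, so it remains to treat large $N$.

Fix $K$, and define the decreasing events $\Omega_t=\{\mu\sum_{\tau<t}\lambda(\tau)^{3/2}\le K\}$. On $\Omega_t$, we have $\mu\sum_{\tau<t}\lambda(\tau)\le K^{2/3}S^{1/3}$. Below, $C$ depends only on $S,P,R,r$, while $C_K$ may also depend on $K$. The notation $o(1)$ refers to $N\to\infty$ with these parameters fixed, uniformly in all others. Set
\[
s=N^{-0.99},\qquad\beta=1/(Ns)=N^{-0.01},\qquad\gamma=N^{-0.1}.
\]

\emph{Step 1: independence at scale $s$.} For a set $\I$ of at most $5\log N$ nodes, let $\x^\I$ solve \eqref{rec} from the same initialization, with the sum restricted to $n\notin\I$. By \eqref{lip}, the error $\xi(t)=\max_m|\x_m(t)-\x^\I_m(t)|$ satisfies
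\[
\xi(t+1)\le(1+4\mu\lambda(t))\xi(t)+\mu|\I|/N .
\]
On $\Omega_t$, therefore, $\xi(t)\le C_K|\I|/N\le s/2$ for large $N$.

Given the initial positions outside $\I$, the trajectories $\x^\I_m$ with $m\in\I$ are independent. By \eqref{exp}, they are $re^{-2S}$-spread at each time. Take a tree on $\I$ with $q$ edges, and a time $t_e$ for each edge $e$. Integrating out one leaf at a time gives
\begin{equation}\label{tree}
\PP\big(\Omega_{t_e}\text{ holds and }|\z_e(t_e)|\le2s,\text{ for every }e\big)\le(Cs^2)^q .
\end{equation}
Put $b_{mn}(t)=1/(N(|\z_{mn}(t)|+s))\le\beta$. For distinct $m,n_1,\dots,n_q$ forming the set $\I$, the same comparison and \eqref{inv} give
\begin{equation}\label{star}
\E\big[1_{\Omega_t}b_{mn_1}(t)\cdots b_{mn_q}(t)\big]\le(C/N)^q .
\end{equation}

\emph{Step 2: a likely event.} Say that $m$ and $n$ \emph{meet} at time $t<T$ if $\Omega_t$ holds and $|\z_{mn}(t)|\le s$. Let $U_{mn}$ be $\mu$ times the number of their meetings. Let $\mathcal E$ be the event that all of the following hold.
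\begin{enumerate}
\item[(E1)] No node meets three others at the same time.
\item[(E2)] $\sum_{n\ne m}b_{mn}(t)\le C$ for all $m$ and all $t<T$ at which $\Omega_t$ holds.
\item[(E3)] $\sum_{n\ne l}U_{mn}U_{ml}\le\gamma^2$ for every $m$, the sum being over ordered pairs $(n,l)$.
\item[(E4)] There are no distinct $l,m,n,l'$ with $U_{lm}>\gamma$, $U_{mn}>0$ and $U_{nl'}>\gamma$.
\end{enumerate}
We claim that $\PP(\mathcal E)=1-o(1)$. Use the grid of multiples of $\lceil1/(\mu N)\rceil$, which has at most $CN$ points below $T$. Rounding a time down to the grid preserves $\Omega_t$, and changes each $\z_{mn}$ by at most $4R/N\le s/2$.

Round the meeting time in (E1), and the time at which $m$ and $n$ meet in (E4). Then \eqref{tree}, union bounds and Markov's inequality bound the failure probabilities of (E1), (E3) and (E4) by
\[
CN^5s^6,\qquad CN^3s^4/\gamma^2,\qquad CN^5s^6/\gamma^2,
\]
respectively. All three tend to zero.

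For (E2), let $j=\lceil3\log N\rceil$ and expand the $j$-th power of the sum. Each successive index is either new, with at most $N$ choices and a factor $C/N$ from \eqref{star}, or repeated, with at most $j$ choices and a factor $\beta$. Thus
\[
\E\Big[1_{\Omega_t}\Big(\sum_{n\neq m}b_{mn}(t)\Big)^j\Big]\le(C+j\beta)^j\le(C+1)^j .
\]
The probability that $\Omega_t$ holds and the sum exceeds $e(C+1)$ is at most $N^{-3}$. Take a union bound over the $CN^2$ pairs of a node and a grid time. Passing to the other times costs a factor of two in the sum, and the claim follows.

By (E1) and (E2), on $\mathcal E\cap\Omega_t$,
\begin{equation}\label{lam}
\lambda(t)\le C+2\max_{m\ne n}a_{mn}(t).
\end{equation}

\emph{Step 3: isolated blocks.} Call $\I$ \emph{isolated} if $\sum_{m\in\I,n\notin\I}U_{mn}\le2\gamma$. We show that on $\mathcal E$, if $m$ and $n$ ever meet, then one of $\{m\}$, $\{n\}$, $\{m,n\}$ is isolated.

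For any node, let $U$ be the sum of its values $U_{mn}$ and $U^*$ the largest of them. The sum in (E3) is at least $U(U-U^*)$, so $U-U^*\le\gamma$. If $U_{mn}>\gamma$, it is therefore the largest value at both $m$ and $n$, and $\{m,n\}$ is isolated.

Suppose instead that $0<U_{mn}\le\gamma$ and that neither singleton is isolated. Then $U_{lm}>\gamma$ and $U_{nl'}>\gamma$ for some $l,l'\notin\{m,n\}$. No node has two values above $\gamma$, so $l\ne l'$. This contradicts (E4).

\emph{Step 4: all smaller scales.} Fix $t<T$, a set $\I$ with $|\I|\le2$, and the initial positions outside $\I$. Compare two initializations of $\I$ for which $\Omega_t$ holds and $\I$ is isolated. Let $u(\tau)$ be the Euclidean norm of the difference of the two solutions on $\I$. Let $v(\tau)$ be the largest difference at a node outside $\I$, so that $v(0)=0$.

Evaluate $\lambda$ and $b(\tau)=\max_{m\in\I,n\notin\I}a_{mn}(\tau)$ on the first solution. By \eqref{lip} and Gronwall's inequality, $u(\tau)\le C_Ku(0)$ for $\tau\le t$. Moreover,
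\begin{align*}
v(\tau+1)&\le(1+4\mu\lambda(\tau))v(\tau)+4\mu b(\tau)u(\tau),\\
u(\tau+1)&\ge(1-\mu)u(\tau)-3\mu\lambda(\tau)v(\tau).
\end{align*}
The first line follows from \eqref{lip}. For the second, replace the outside positions of the first solution by those of the second. This changes each updated row in $\I$ by at most $2\mu\lambda v$, after which \eqref{exp} applies to the block.

For $\tau<t$, we have $b(\tau)\le\beta$ unless a node of $\I$ meets an outside node, and $b\le\lambda$ always. Isolation and H\"older's inequality give
\[
\mu\sum_{\tau<t}b(\tau)\le S\beta+K^{2/3}(2\gamma)^{1/3}=o(1).
\]
It follows that $\max_{\tau\le t}v(\tau)\le o(1)u(0)$. For large $N$, therefore,
\[
u(t)-v(t)\ge\tfrac12e^{-2S}u(0).
\]
The constant in this inequality does not depend on $K$.

Now impose also $|\z_{mn}(t)|\le\varepsilon$, where $\varepsilon\le s$. If $\I=\{m\}$, the two values of $\z_{mn}(t)$ differ by at least $u(t)-v(t)$. The admissible values of $\x_m(0)$ then form a set of diameter at most $C\varepsilon$, and the same holds for $\I=\{n\}$. If $\I=\{m,n\}$, the pair $(\x_m(t),\x_n(t))$ lies in a set of volume at most $C\varepsilon^P$, and the volume bound applies. By (B3), Fubini's theorem and Step 3,
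\[
\PP\big(\mathcal E\cap\Omega_t\cap\{|\z_{mn}(t)|\le\varepsilon\}\big)\le C\varepsilon^2\qquad\text{for all }\varepsilon\le s .
\]

\emph{Step 5: conclusion.} For $y\ge1$, take $\varepsilon=1/(Ny)$ and sum over all pairs. This gives $\PP(\mathcal E\cap\Omega_t\cap\{\max a_{mn}(t)>y\})\le C/y^2$. By \eqref{lam}, $\E[1_{\mathcal E\cap\Omega_t}\lambda(t)^{3/2}]\le C$.

If $\Omega_T$ fails, then $\mu\sum_{t<T}1_{\Omega_t}\lambda(t)^{3/2}>K$. Hence $\PP(\Omega_T^c)\le o(1)+CS/K$. With $K=2CS/\alpha$, this is at most $\alpha$ for all $N\ge N_0(\alpha,S,P,R,r)$. Enlarging $K$ to cover $N<N_0$ completes the proof. \hfill$\blacksquare$

\section{Proof of Proposition \ref{low}}\label{appD}
Throughout, $\mu$ is sufficiently small. Choose an odd $k$ with $\mu^{-2/3}\le2^k<4\mu^{-2/3}$, so that $k$ has order $\ell$.

\emph{Step 1: the dissimilarities.} Take groups $\V_0,\dots,\V_k$ of $n_0$ nodes each, groups $\V_{k+1},\V_{k+2}$ of $kn_0$ nodes each, and $10kn_0$ further nodes, called drivers. Thus $N=(13k+1)n_0$, where $n_0\ge1/\mu$ is chosen below. All weights equal one, so $\upsilon=1$, $\kappa=2$ and $d=N$.

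Let $\xi_t$ be i.i.d.\ uniform signs, and define speeds $V_i\in[k,3k]$ by
\[
V_{k+2}=k,\quad V_{k+1}=k+\tfrac12,\quad V_i=V_{i+1}+\tfrac32\ \ (1\le i\le k),\quad V_0=V_1+\tfrac12+\xi_t .
\]
The dissimilarity is $1$ between consecutive groups. Between a driver and a node of $\V_i$ it is
\[
\frac1{5k}\Big(V_i+\frac{|\V_{i+1}|-|\V_{i-1}|}{2n_0}\Big)\in[0,1],\qquad\text{where }\V_{-1}=\V_{k+3}=\emptyset .
\]
All other dissimilarities vanish. The averaged algorithm is obtained by setting $\xi_t=0$.

The centroid $\bar x$ is constant in both algorithms. Put
\[
y_m(t)=\frac{x_m(t)-\bar x}{\rho_t},\qquad A=\frac{2n_0}{Nr}=O(k),\qquad\theta_t=A\big((1-\mu)^{-t}-1\big).
\]
With $h_t=\theta_{t+1}-\theta_t=\mu(\theta_{t+1}+A)$, recursion \eqref{alg} becomes
\[
y_m(t+1)=y_m(t)+\frac{h_t}{2n_0}\sum_n\delta_{mn}(t)\operatorname{sgn}z_{mn}(t),\qquad z_{mn}=y_m-y_n .
\]
The pairs in $\V_i\times\V_{i+1}$ form \emph{link} $i$. Let $H=(1+\operatorname{sgn})/2$, and for $m\in\V_i$ define
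\[
O_{mn}(t)=\sum_{\tau<t}h_\tau H(z_{mn}(\tau)),\qquad O_m^+=\frac1{n_0}\sum_{n\in\V_{i+1}}O_{mn},\qquad O_m^-=\frac1{n_0}\sum_{l\in\V_{i-1}}O_{lm}.
\]
The drivers will start to the left of all other nodes. While this order persists, they move left and the other nodes have speed at least $V_i-k\ge0$. The order therefore persists forever, and for $m\in\V_i$,
\begin{equation}\label{pos}
y_m(t)=y_m(0)+\sum_{\tau<t}h_\tau V_i+O_m^+(t)-O_m^-(t).
\end{equation}
Let $W_t=\sum_{\tau<t}h_\tau\xi_\tau$. For a pair in link $i$, we obtain
\begin{equation}\label{gap}
z_{mn}(t)=z_{mn}(0)+v_i\theta_t+O_m^++O_n^--O_m^--O_n^++1_{\{i=0\}}W_t,
\end{equation}
where $v_0=v_{k+1}=1/2$ and $v_i=3/2$ otherwise. The two positive $O$ terms come from link $i$ itself. The two negative ones come from links $i-1$ and $i+1$.

\emph{Step 2: the initialization.} For $q\in[0,1]$ and $u\in\mathbb R$, define
\begin{gather*}
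g(q)=\log(1+2q),\qquad f(q)=\int_q^1\frac{1+g'(a)}{3/2-a}\,da,\\
\Phi(u)=\int_0^1(u-f(q))_+\,dq,\qquad\Psi(u)=\int_0^1(u-g(q))_+\,dq .
\end{gather*}
Here $g$ increases from $0$ to $\log3$, and $f$ decreases from $2\log3$ to $0$. In particular, $0\le f(q)+g(q')<4$. The derivatives of $\Psi(g(q))$ and $\Phi(f(q))$ are $qg'(q)$ and $(1-q)f'(q)$. It follows that
\begin{equation}\label{id}
\tfrac12g(q)+\Psi(g(q))=q,\qquad\tfrac12f(q)+\Phi(f(q))+g(q)+q=b:=1+\log3 .
\end{equation}
Let $s_i=160(i+1)$ and $\bar f=\int_0^1f$, and put
\begin{gather*}
c_0=\tfrac12s_0+b,\qquad c_i=\tfrac12s_i+s_{i-1}+\bar f+b\quad(1\le i<k),\\
c_k=\tfrac12s_k+s_{k-1},\qquad c_{k+1}=\tfrac12s_k+10 .
\end{gather*}
Let the labels $q_m$ be i.i.d.\ uniform on $[0,1]$, and set
\[
\frac{x_m(0)}r=\begin{cases}q_m-2&m\text{ a driver},\\q_m+g(q_m)&m\in\V_0,\\q_m+c_0+\dots+c_{i-1}&m\in\V_i,\ i\ge1.\end{cases}
\]
Then (B3) holds, and (B2) holds with $R\le Cr\ell^2$.

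Let $T$ be the first time with $\theta_T\ge2(s_k+25)$. Then $\theta_T$ has order $k$, and
\[
\mu T\le\log(1+\theta_T/A)\le\log(r\ell^2)+C .
\]
All steps before $T$ satisfy $h_t\le\eta:=\mu(\theta_T+A)=O(\mu k)$. Note that $2^k\eta\to0$ as $\mu\to0$.

Let $\mathcal Q$ be the event that, in each of $\V_0,\dots,\V_k$ and for all $u$, the averages of $(u-f(q_m))_+$ and $(u-g(q_m))_+$ are within $\eta$ of $\Phi(u)$ and $\Psi(u)$. By the Glivenko--Cantelli theorem, $n_0$ can be chosen so that $\PP(\mathcal Q)\ge1/2$.

\emph{Step 3: the noise.} Let $\mathcal W$ be the event that
\[
W_t\ge20\cdot2^{-k}+18\eta\ \text{ whenever }\theta_t\in[159,165],\qquad W_t\ge-\tfrac14\ \text{ for all }t\le T .
\]
By Kolmogorov's inequality, the second condition fails with probability at most $16\eta\theta_T=o(1)$.

Let $t_1$ be the first time with $\theta_{t_1}\ge159$. The variance of $W_{t_1}$ is
\[
\Sigma^2=\mu\sum_{t<t_1}h_t(\theta_{t+1}+A)\ge\mu(159^2/2+159A).
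\]
Since $\eta=o(\Sigma)$, the central limit theorem gives $\PP(W_{t_1}\ge2\Sigma)\ge0.02$. The later increments within the window have total variance at most $6\mu(165+A)\le\Sigma^2/2$. Independently of $W_{t_1}$, their partial sums therefore stay within $\Sigma$ with probability at least $1/2$.

Finally, $20\cdot2^{-k}+18\eta=O(\mu^{2/3})$ is less than $\Sigma$. Hence $\PP(\mathcal W)\ge0.01-o(1)$. The events $\mathcal Q$ and $\mathcal W$ are independent, and the rest of the proof is deterministic on $\mathcal Q\cap\mathcal W$.

\emph{Step 4: the crossing schedule.} For $-1\le i\le k-1$, define
\[
\varepsilon_i=\begin{cases}18\eta(2^{i+1}-1)&\text{in the averaged run},\\20\cdot2^{i+1-k}+18\eta&\text{in the stochastic run}.\end{cases}
\]
These numbers lie in $[0,40]$, and in $[0,1]$ for the averaged run. For $0\le i<k$, put $s_i'=s_i-(-1)^i\varepsilon_i$. Give each pair of link $i$ the scheduled time $\theta_{mn}=s_i'+f(q_m)+g(q_n)$.

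Call link $i<k$ \emph{early} if $z_{mn}(t)>0$ whenever $\theta_t\ge\theta_{mn}$. Call it \emph{late} if $z_{mn}(t)<0$ whenever $\theta_t<\theta_{mn}$. We claim that the following holds up to time $T$.
\begin{center}
\begin{tabular}{|c|c|c|}\hline
link&averaged run&stochastic run\\\hline
even $i<k$&late&early\\
odd $i<k$&early&late\\
$k$&$z>0$ when $\theta_t\ge s_k+8$&$z<0$ always\\
$k+1$&$z<0$ always&$z>0$ when $\theta_t\ge s_k+24$\\\hline
\end{tabular}
\end{center}
The proof is by induction on $t$. Assume the claim at all times before $t$, and write $\theta=\theta_t$. Then
\begin{equation}\label{occ}
O_{mn}(t)\ge(\theta-\theta_{mn}-\eta)_+\ \text{ on early links},\qquad O_{mn}(t)\le(\theta-\theta_{mn})_+\ \text{ on late links}.
\end{equation}
The corresponding bounds hold on links $k$ and $k+1$.

\emph{Step 5: links $i<k$.} For a pair with labels $q,q'$, consider the nominal gap
\begin{align*}
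Z_i(\theta)={}&-c_i+q-q'+\big[\tfrac32\theta-\Phi(\theta-s'_{i-1}-g(q))\big]\\
&+\Psi(\theta-s_i'-f(q))+\Phi(\theta-s_i'-g(q'))-\Psi(\theta-s'_{i+1}-f(q')).
\end{align*}
For $i=0$, the bracket is replaced by $\theta/2+g(q)$. For $i=k-1$, the last term is omitted.

The function $Z_i$ has slope at least $1/2$. Indeed, the bracket does, and the last term vanishes until $\theta=s'_{i+1}\ge s_i'+80$. By that time, the two terms before it have total slope $2$.

At $\theta=\theta_{mn}$, the last term is zero. For $i\ge1$, the bracket there equals $\theta/2+s'_{i-1}+g(q)+\bar f$. Using \eqref{id}, we find
\[
Z_0(\theta_{mn})=-\varepsilon_0/2,\qquad Z_i(\theta_{mn})=\tfrac12(s_i'-s_i)+(s'_{i-1}-s_{i-1})=(-1)^i(\varepsilon_{i-1}-\varepsilon_i/2).
\]
This value is $9\eta$ on the links claimed to be early and $-9\eta$ on those claimed to be late. The only exception is link $0$ of the stochastic run.

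Neighboring links have opposite types. Substituting \eqref{occ} into \eqref{gap}, and using $\mathcal Q$, costs at most $2\eta$ in each of the four $O$ terms. Therefore
\[
z_{mn}(t)\ge Z_i(\theta)-8\eta+1_{\{i=0\}}W_t\ \text{ on early links},\qquad z_{mn}(t)\le Z_i(\theta)+8\eta\ \text{ on late links}.
\]
For the even index $i=k-1$, this uses $O_n^+\ge0$ in the averaged run and $O_n^+=0$ in the stochastic run. Since $Z_i$ is increasing, the claim at time $t$ follows, apart from the exception.

In the exceptional case, let $\theta\ge\theta_{mn}$, and note that $\theta_{mn}\in[159,164]$. If $\theta\le165$, then $W_t\ge\varepsilon_{-1}$, so $z_{mn}\ge\varepsilon_{-1}-\varepsilon_0/2-8\eta=\eta>0$. If $\theta>165$, then $z_{mn}\ge\frac12-\frac14-\varepsilon_0/2-8\eta>0$.

\emph{Step 6: links $k$ and $k+1$.} In the averaged run, \eqref{occ} gives $O_m^-\le(\theta-s_{k-1}+1)_+$ on $\V_k$. Also, $O_m^-\ge(\theta-s_k-9)_+$ on $\V_{k+1}$, and all terms from link $k+1$ vanish. By \eqref{gap},
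\begin{align*}
\text{link }k:&\quad z\ge(\theta-s_k)/2-2>0\quad\text{if }\theta\ge s_k+8,\\
\text{link }k+1:&\quad z\le(\theta-s_k)/2-9-(\theta-s_k-9)_+<0 .
\end{align*}
In the stochastic run, $\varepsilon_{k-1}\ge20$ gives $O_m^-\ge\theta-s_{k-1}+15$ on $\V_k$. Also, $O_n^+\ge k(\theta-s_k-25)_+$ on $\V_{k+1}$, and all terms from link $k$ vanish. Hence
\begin{align*}
\text{link }k:&\quad z\le(\theta-s_k)/2-14-k(\theta-s_k-25)_+<0,\\
\text{link }k+1:&\quad z\ge(\theta-s_k)/2-11>0\quad\text{if }\theta\ge s_k+24 .
\end{align*}
This completes the induction.

\emph{Step 7: conclusion.} For $n\in\V_{k+2}$, the term $O_n^-(T)$ is zero in the averaged run. In the stochastic run, it is at least $k(\theta_T-s_k-25)\ge k\theta_T/2$. By \eqref{pos},
\[
|\hat x_n(T)-\tilde x_n(T)|\ge\rho_T\frac{k\theta_T}2=\frac k{13k+1}\cdot\frac{\theta_T}{\theta_T+A}.
\]
Since $A=O(k)$ and $\theta_T\ge k$, the right side is bounded below by an absolute constant. The group $\V_{k+2}$ contains at least $N/14$ nodes, and $\PP(\mathcal Q\cap\mathcal W)\ge0.004$ for small $\mu$. The proposition follows. \hfill$\blacksquare$

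\end{document}
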